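# No Black-Box Algorithm Has Convergent Iterates on Every Concave Program in Three Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classes of concave programs admit a convergent algorithm. An algorithm may use randomization and unlimited memory. It learns the constraints through exact derivatives and exact solutions of penalized subproblems. In $n\ge3$ variables, no such algorithm has iterates converging to an optimal point on every program with a linear objective, one $C^\infty$ concave constraint, and a compact feasible set containing the origin. Without compactness, none is convergent even in Zangwill's subsequential sense.

More precisely, let $n\ge 3$ and consider the programs defined by a family of error bounds, each no stronger than logarithmic. Either kind of convergence can be guaranteed if and only if one modulus eventually dominates the whole family. A regularized penalty method with parameters fixed in advance then suffices. In one or two variables no condition is needed.

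## Background and Summary

In 1968 Zangwill [16] gave necessary and sufficient conditions for a given algorithm to converge. His definition makes two main demands: the iterates must stay in a compact set if a solution exists, and the limit points of a bounded run must be solutions. Two questions come before any such conditions. Is there an algorithm that meets this definition on all problems of a given class? And can one obtain a limit instead of limit points?

For concave programs one might expect both answers to be yes. When Kuhn–Tucker multipliers exist, the proximal method of multipliers has convergent iterates [11]. Without multipliers, penalty and hierarchical methods still approach a compact solution set [13, 15]. But their convergence to a single point has been proved only under extra hypotheses, such as uniqueness or a growth condition tied to the parameters of the method [1, 6, 14]. For splitting methods without multipliers, see [12].

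Smooth convex examples of nonconvergence are known for central paths [8], the Frank–Wolfe method [3] and several other methods [4]. Each concerns a particular method and leaves open the possibility of a better one. Zhang, Chen, Xu and Zhang [17] show that a class of first-order methods cannot approximate the value of a convex bilevel problem in a prescribed number of steps. That does not exclude convergence in the limit.

This paper shows that, for black-box algorithms in three or more variables, both answers are no. It also identifies the missing information: an error bound for the constraints, however weak, must be known in advance. Theorem 5 states this as a necessary and sufficient condition for classes defined by error bounds no stronger than logarithmic. Theorem 2 shows that the dimension three is sharp. Theorem 3 gives a weaker form of convergence that can always be attained.

The main contribution is the necessity result, Theorem 4. The sufficiency result, Theorem 1, is in substance classical Tikhonov regularization [14]. The necessity proof uses the resisting-oracle idea of Nemirovski and Yudin [10]. It smooths an infinite maximum by the device behind Kuiper's norm on $c_0$ [5].

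The closest impossibility results we know lie in other subjects. Bakushinskii [2] showed that an ill-posed linear equation with noisy data cannot be regularized without knowledge of the noise level. Gherardi, Marcone and Pauly [7] showed that projecting on a general closed planar set, known only from outside, is as hard as finding a limit point of a bounded sequence. Here the data are exact, smooth and concave.

## The Algorithm and Its Information

Let $f,g_1,\dots,g_m$ be real-valued concave functions on Euclidean space $E^n$. The problem is

$$\text{(P)}\qquad \text{maximize } f(x)\quad\text{subject to } g_i(x)\ge0,\quad i=1,\dots,m.$$

The feasible set $F$ is assumed nonempty. Let $\Omega$ be the set of optimal points, $f^*$ the optimal value, and

$$v(x)=\max\{0,-g_1(x),\dots,-g_m(x)\}$$

the constraint violation.

The algorithm knows $f$. It learns about the constraints through *queries*. A query is a pair $(q,\theta)$, where

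- $q:E^n\to(-\infty,\infty]$ is closed and convex with exactly one minimizer, and
- $\theta:[0,\infty)\to E^1$ is convex and nondecreasing.

Such a $q$ has compact level sets. Hence the set $M$ of minimizers of $q+\theta\circ v$ is nonempty, compact and convex. The *answer* is the point of least norm in $M$, together with the value, a supergradient and all existing derivatives of each $g_i$ there.

If $q$ is the indicator function of a point, the query is an ordinary evaluation. Other choices give exact proximal and penalty steps. Exact projection on $F$ and exact unregularized line search on $v$ are not provided, although approximations can be built from queries.

After the $k$th answer the algorithm announces an iterate $x^k$. It may repeat the previous iterate, and a procedure that stops is regarded as repeating its last point. Queries and iterates may depend in any way on the earlier answers and on a random seed. We assume only that the events considered below are measurable. "Almost surely" refers to the seed unless stated otherwise.

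On a given program, an algorithm is

- *subsequentially convergent* if almost surely every limit point of the iterates is optimal, and the iterates are bounded if $\Omega\neq\emptyset$;
- *pointwise convergent* if almost surely the iterates converge to a point of $\Omega$ when $\Omega\ne\emptyset$, and $|x^k|\to\infty$ otherwise.

The first notion is Zangwill's, apart from his conventions for runs that stop or land on a solution. Our negative result will also be shown to apply to his definition as written.

## The Convergence Condition

A *modulus* is a continuous nondecreasing function $\varphi$ on $[0,\infty)$ that vanishes exactly at $0$. Write $\varphi\preceq\psi$ if $\varphi(t)\le\psi(t)$ for all sufficiently small $t$.

A program *obeys* $\varphi$ if for every $R$ there is a $\delta>0$ such that

$$\operatorname{dist}(x,F)\le\varphi(v(x))\qquad\text{whenever } |x|\le R,\ v(x)\le\delta. \tag{1}$$

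Every program obeys some modulus. Indeed, compactness supplies one for each integer $R$, and countably many moduli always have a common upper bound for $\preceq$.

Let $\psi_0$ be a modulus equal to $1/\log(1/t)$ for small $t$. Any program with local Lipschitz or Hölder error bounds obeys $\psi_0$. By the Łojasiewicz inequality, this includes all programs with semialgebraic or analytic constraints.

For a family $\Phi$ of moduli we consider the following condition.

**Condition E.** There is a modulus $\psi$ such that $\varphi\preceq\psi$ for every $\varphi\in\Phi$.

Every countable family satisfies Condition E. The family of all moduli does not.

## Sufficient Conditions

The positive results rest on one lemma.

**Lemma 1.** Let $\varepsilon_k>0$ tend to zero. Let $\pi_k:E^n\to[0,\infty]$ be closed convex functions vanishing on $F$. Assume that $z\in F$ whenever $z^k\to z$ along a subsequence on which $\pi_k(z^k)$ is bounded. Let $x^k$ maximize $f(x)-\pi_k(x)-\varepsilon_k|x|^2$.

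a) Every limit point of $\{x^k\}$ is optimal.

b) If $\Omega$ is nonempty and bounded, then $\{x^k\}$ is bounded.

c) Suppose $\Omega\neq\emptyset$, and let $x^*$ be its point of least norm. If $\Omega=\{x^*\}$, or if

$$\sup_{|x-x^*|\le1}\{f(x)-\pi_k(x)\}\le f^*+o(\varepsilon_k), \tag{2}$$

then $x^k\to x^*$.

*Proof.* For every $z\in F$,

$$f(x^k)-\pi_k(x^k)-\varepsilon_k|x^k|^2\ \ge\ f(z)-\varepsilon_k|z|^2. \tag{3}$$

Thus $\pi_k(x^k)$ is bounded along any convergent subsequence. The limit is therefore feasible, and by (3) its value is at least $f(z)$. This proves a).

Let $D$ be a closed ball centered at $x^*$. For b), take it large enough to contain $\Omega$ in its interior. For c), take radius one. Let $z^k$ maximize the same objective over $D$. Then (3) holds for $z^k$ with $z=x^*$, so all limit points of $\{z^k\}$ are optimal. Under (2) it also gives $|z^k|^2\le|x^*|^2+o(1)$, so $z^k\to x^*$.

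In every case $z^k$ is eventually interior to $D$. By strict concavity it then equals $x^k$. Q.E.D.

Finitely many values and supergradients suffice to locate $x^k$ within $1/k$ in the methods below. One can use cutting planes [9], keeping the quadratic term exact, since the remaining objective gap bounds $\varepsilon_k|x-x^k|^2$. Errors of this size do not affect the conclusions.

**Theorem 1.** Let $\Phi$ satisfy Condition E with modulus $\psi$, and let $x^k$ maximize

$$f(x)-k^2v(x)-\sqrt{\psi(1/k)}\,|x|^2. \tag{4}$$

This method is pointwise convergent on every program that obeys a member of $\Phi$. It is also pointwise convergent on every program that has Kuhn–Tucker multipliers or a unique optimal point. It is subsequentially convergent whenever $\Omega$ is bounded.

*Proof.* Apply Lemma 1 with $\pi_k=k^2v$ and $\varepsilon_k=\sqrt{\psi(1/k)}$. If $\Omega=\emptyset$, part a) gives $|x^k|\to\infty$. Only (2) remains to be checked.

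Let $|x-x^*|\le1$ and let $k$ be large. If $v(x)\ge1/k$, then $f(x)-k^2v(x)\le f(x)-k\le f^*$. Otherwise (1) and the local Lipschitz continuity of $f$ give

$$f(x)\le f^*+C\psi(1/k)=f^*+o(\varepsilon_k).$$

If instead multipliers $\mu_i\ge0$ exist, then $f-k^2v\le f+\sum\mu_ig_i\le f^*$ as soon as $k^2\ge\sum\mu_i$. Q.E.D.

In some cases the algorithm can measure its own uncertainty and needs no error bound.

**Theorem 2.** For each $n$ there is a deterministic algorithm that is pointwise convergent whenever $F$ has an interior point, or $\Omega$ has at most one point, or $\dim\Omega\ge n-1$. For $n\le2$ it is pointwise convergent on every concave program.

*Proof.* Evaluate the constraints along a dense sequence in $E^n$. Let $F_k\supset F$ be the polyhedron defined by their linearizations at the first $k$ points. Let $H_k\subset F$ be the convex hull of the feasible points among these.

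Since supergradients are locally bounded, $F_k$ decreases to $F$. The sets $H_k$ increase, and their union contains the interior of $F$. The boundary of $F$ has measure zero, so

$$V_k=\int_{F_k\setminus H_k}e^{-|x|}\,dx\ \to\ 0.$$

Apply Lemma 1 with $\pi_k$ the indicator function of $F_k$ and $\varepsilon_k=V_k^{1/(2n)}+1/k$. The case where $\Omega$ has at most one point is immediate. In the other cases we verify (2). Let $x\in F_k$ with $|x-x^*|\le1$.

Suppose $F$ contains a ball $D$, and put $d=\operatorname{dist}(x,F)>0$. For a small constant $c$ independent of $x$ and $k$, the ball $(1-cd)x+cdD$ lies in $F_k$ and within distance $d/2$ of $x$. It misses $F$, so $d^n\le CV_k$. Hence $f(x)\le f^*+C'V_k^{1/n}$.

Suppose $F$ has no interior and $\dim\Omega=n-1$. The concave function $f$ is constant on a relatively open part of the hyperplane $A$ spanned by $\Omega$. Therefore $f\le f^*$ on all of $A$. The cone with vertex $x$ over a fixed $(n-1)$-ball in $\Omega$ lies in $F_k$, and $H_k$ has measure zero. Thus $\operatorname{dist}(x,A)\le CV_k$, and $f(x)\le f^*+C'V_k$.

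Both error terms are $o(\varepsilon_k)$. For $n\le2$ these cases cover all programs. Q.E.D.

**Theorem 3.** For each $n$ there is a deterministic algorithm such that, on every concave program, all limit points are optimal, and a limit point exists if $\Omega\ne\emptyset$.

*Proof.* Let $x(i,l)$ maximize $f-lv-|x|^2/i$. In round $l$, announce $x(l,l)$. Then consider each unused pair of integers $(R,i)$ with $1\le R\le i\le l$. If $|x(i,l)|<R$, announce $x(i,l)$ and mark the pair used.

Each $i$ contributes finitely many iterates. So $i$ and $l$ both tend to infinity along the sequence, and Lemma 1a applies.

Suppose $x^*\in\Omega$ and $|x^*|<R$. Fix $i\ge R$. Comparison with $x^*$, as in (3), shows that $\{x(i,l)\}_l$ is bounded and that its limit points are feasible with norm at most $|x^*|$. Hence the pair $(R,i)$ is eventually used. Infinitely many iterates therefore have norm less than $R$. Q.E.D.

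## Necessary Conditions for Convergence

Let $\mathcal T$ be the class of programs in $E^n$ with $f(x)=x_1$ and one $C^\infty$ concave constraint, for which $0\in F$ and $\Omega\neq\emptyset$. Let $\mathcal T_c$ consist of those with $F$ compact. Say that an algorithm *approaches the solution* of a program if almost surely $\liminf_k\operatorname{dist}(x^k,\Omega)=0$.

**Theorem 4.** Let $n\ge3$.

a) Suppose an algorithm approaches the solution of every program in $\mathcal T_c$ that obeys $\psi_0$. Then there is a modulus $\psi$ with the following property. For every modulus $\varphi$ with $\psi_0\preceq\varphi$ and $\varphi\not\preceq\psi$, there is a program in $\mathcal T_c$, obeying $\varphi$, for which $\Omega$ is an $(n-2)$-dimensional ball of radius one and almost surely every point of $\Omega$ is a limit point of the iterates.

b) Suppose an algorithm approaches the solution of every program in $\mathcal T$ that obeys $\psi_0$. Then there is a modulus $\psi$ with the following property. For every modulus $\varphi$ with $\psi_0\preceq\varphi$ and $\varphi\not\preceq\psi$, there is a program in $\mathcal T$, obeying $\varphi$, on which almost surely the iterates are unbounded and none is optimal.

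The idea is to place $F$ in a hyperplane that the algorithm can approximate but never determine. The top of $F$ can then be trimmed without changing any earlier answer. We trim it so that only one part remains optimal, and wait until the algorithm goes there. Then we level it and repeat with another part.

### The Test Programs

Write $x=(u,y,w)\in E^1\times E^{n-2}\times E^1$, so that $f(x)=u$. Define convex functions $\gamma,\lambda_1,\lambda_2,\dots$ of $y$ as follows.

- For part a), $\gamma(y)=|y|^2-1$ and $\lambda_r(y)=|y-y^r|^2/4$, where $\{y^r\}$ is dense in the unit ball.
- For part b), $\gamma(y)=-y_1$ and $\lambda_r(y)=1-y_1/r$.

Put $Y=\{\gamma\le0\}$ and $Y_r=\{y\in Y:\lambda_r(y)\le0\}$. Thus $Y_r=\{y^r\}$ in the first case and $Y_r=\{y_1\ge r\}$ in the second. In both cases $\lambda_r\le1$ on $Y$, and $\operatorname{dist}(y,Y)\le\max\{\gamma(y),0\}$.

A test program is specified by digits and a schedule. The *digits* are $b_1,b_2,\ldots\in\{0,1\}$. They define

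$$a_j=\sum_{1\le i\le j}b_i2^{-i},\qquad a=\lim a_j\in[a_j,\,a_j+2^{-j}].$$

A *schedule* is a sequence of integers $0=t_0<s_1<t_1<s_2<\cdots$. It is either infinite or *stopped at stage $r$*, which means that it ends with $s_r$ and we set $t_r=\infty$. Put $c_0=1$ and $c_r=c_{r-1}-2^{-s_r}$. Since $s_r\ge2r-1$, we have $c_r\ge1/3$. For an infinite schedule let $c_\infty=\lim c_r$.

At each *level* $j\ge0$ there are five convex *cuts*:

$$h_{j1}=\begin{cases}u-c_{r-1}&\text{if }t_{r-1}\le j<s_r,\\ u-c_{r-1}+2^{-s_r}\lambda_r(y)&\text{if }s_r\le j<t_r,\end{cases}$$

$$h_{j2}=-u,\qquad h_{j3}=\gamma(y),\qquad h_{j4}=a_ju-w,\qquad h_{j5}=w-(a_j+2^{-j})u.$$

All cuts of all test programs satisfy

$$|h_{jl}(x)|\le C_0(1+|x|^2) \tag{5}$$

with a single constant $C_0$. Their derivatives are uniformly bounded on bounded sets.

Let $F$ be the set on which every cut is nonpositive. Since $\lambda_r\le1$ on $Y$,

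$$F=\{(u,y,w):\ y\in Y,\ 0\le u\le\kappa(y),\ w=au\}.$$

Here $\kappa=c_\infty$ for an infinite schedule, and $\kappa=c_{r-1}-2^{-s_r}\max\{\lambda_r,0\}$ for a schedule stopped at stage $r$. The optimal sets are, respectively,

$$\{(c_\infty,y,ac_\infty):y\in Y\}\qquad\text{and}\qquad\{(c_{r-1},y,ac_{r-1}):y\in Y_r\}. \tag{6}$$

The feasible points with $u=0$ form the set $F_0=\{0\}\times Y\times\{0\}$. It is the same for all test programs and contains the origin.

We now combine the cuts into one smooth constraint. Fix a $C^\infty$ convex function $\beta\ge0$ on $E^1$ that vanishes exactly on $(-\infty,1/2]$ and has $\beta(1)=1$. For $\tau>0$ put

$$S(x,\tau)=\sum_{j,l}\beta\big(2^{-j}h_{jl}(x)/\tau\big).$$

By (5) the sum is locally finite. It is strictly decreasing in $\tau$ wherever it is positive. For $x\notin F$ it is at least one at $\tau=\max_{j,l}2^{-j}h_{jl}(x)$, and it vanishes at twice that value.

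So for $x\notin F$ we may define $N(x)>0$ by $S(x,N(x))=1$. Set $N=0$ on $F$. Then

$$h_{jl}(x)\le2^jN(x)\qquad\text{for all } j,l. \tag{7}$$

The constraint of the test program is $g\ge0$, where

$$g=-\chi\circ N,\qquad \chi(\tau)=\int_0^\tau\exp(-\rho^{-1/4})\,d\rho.$$

Its feasible set is $F$, and $v=\chi\circ N$.

**Lemma 2.** The function $g$ is concave and $C^\infty$, and all its derivatives vanish on $F$.

*Proof.* For $\tau>0$, we have $N(x)\le\tau$ exactly when $S(x,\tau)\le1$. Suppose this holds for $(x',\tau')$ and $(x'',\tau'')$, and let $(x,\tau)$ be a convex combination of these pairs with weights $\alpha',\alpha''$. Then

$$\frac{h_{jl}(x)}{\tau}\le\frac{\alpha'\tau'}{\tau}\,\frac{h_{jl}(x')}{\tau'}+\frac{\alpha''\tau''}{\tau}\,\frac{h_{jl}(x'')}{\tau''}.$$

Since $\beta$ is convex and nondecreasing, $S(x,\tau)\le1$. Thus $N$ is convex. Since $\chi$ is convex and increasing, $g$ is concave.

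Let $x\notin F$ and $\tau=N(x)$. Convexity gives $\rho\beta'(\rho)\ge\beta(\rho)$, and so $-\partial_\tau S(x,\tau)\ge1/\tau$. By the implicit function theorem, $N$ is $C^\infty$ off $F$.

Now keep $x$ in a bounded set, with $\tau\le1$. By (7) every argument of $\beta$ is at most one, so the derivatives of $\beta$ that occur are bounded. In a partial derivative of $S$ of order $k\ge1$, each term of level $j$ carries a factor $2^{-j}$. That derivative is therefore $O(\tau^{-2k})$. Repeated implicit differentiation shows that each derivative of $N$ is bounded by a constant times a power of $1/N$.

Every derivative of $\chi$ vanishes at $0$ faster than any power. Hence every derivative of $g$ is $O(N^2)$ off $F$. The convex function $N$ is locally Lipschitz, so this is $O(\operatorname{dist}(x,F)^2)$. Each derivative, extended by zero to $F$, is thus differentiable at points of $F$ with derivative zero. Induction on the order completes the proof. Q.E.D.

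All test programs therefore belong to $\mathcal T$, and those for part a) belong to $\mathcal T_c$.

### The Error Bound

**Lemma 3.** A test program with a stopped schedule obeys $\psi_0$. A test program with an infinite schedule obeys every modulus $\varphi$ such that $\psi_0\preceq\varphi$ and

$$\varphi\big(\chi(4^{-t_r})\big)\ge12\cdot2^{-s_r}\qquad\text{for all } r. \tag{8}$$

*Proof.* We have $\chi(\tau)\ge(\tau/2)\exp(-(2/\tau)^{1/4})$. Hence $\psi_0(\chi(\tau))\ge\tau^{1/4}/2$ for small $\tau$. In particular, for every constant $C$,

$$C\sqrt\tau\le\psi_0(\chi(\tau))\qquad\text{for small }\tau. \tag{9}$$

Let $\tau=N(x)\in(0,1]$. Choose $j$ with $4^{-j-1}<\tau\le4^{-j}$, and put $\eta=2^{-j}<2\sqrt\tau$. By (7), every cut of level at most $j$ is at most $\eta$ at $x$. Consequently

$$-\eta\le u\le2,\qquad \operatorname{dist}(y,Y)\le\eta,\qquad |w-au|\le3\eta.$$

Let $y'$ be the point of $Y$ nearest to $y$, and $u'$ the point of $[0,\kappa(y')]$ nearest to $u$. The point $(u',y',au')$ is feasible, so

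$$\operatorname{dist}(x,F)\le4\eta+2|u-u'|\le6\eta+2\max\{u-\kappa(y'),0\}. \tag{10}$$

Suppose the schedule is stopped at stage $r$. For small $\tau$ we have $j\ge s_r$, and the cuts of levels $t_{r-1}$ and $s_r$ give $u\le\kappa(y)+\eta$. Since $\kappa$ is locally Lipschitz, (10) gives $\operatorname{dist}(x,F)\le C\sqrt\tau$ on bounded sets. Now apply (9).

Suppose the schedule is infinite, and choose $r$ with $t_{r-1}\le j<t_r$. The cut of level $t_{r-1}$ gives

$$u-c_\infty\le\eta+c_{r-1}-c_\infty\le\eta+2\cdot2^{-s_r}.$$

By (10), $\operatorname{dist}(x,F)\le12\max\{\eta,2^{-s_r}\}$. If $j<s_r$, this is at most $24\sqrt\tau$, and (9) applies. If $j\ge s_r$, it equals $12\cdot2^{-s_r}$. Since $\tau>4^{-t_r}$, condition (8) bounds it by $\varphi(\chi(\tau))=\varphi(v(x))$. Q.E.D.

### What the Algorithm Can Learn

For a test program define the open sets

$$U_J=\{x:\ N(x)>2^{1-J}C_0(1+|x|^2)\}.$$

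They increase to $E^n\setminus F$. Consider a query $(q,\theta)$. Let $p$ be the minimizer of $q$, and $M$ the set of minimizers of $q+\theta\circ v$. Call the query *settled at level $J$* if $p\in F_0$ or $M\subset U_J$.

**Lemma 4.**

a) A query settled at level $J$ has the same answer in every test program with the same cuts at levels below $J$.

b) If $p\notin F\setminus F_0$, the query is settled at some level.

c) Fix a schedule and a seed. For all but countably many digit sequences, every query of the run is settled at some level and no iterate lies in $F\setminus F_0$.

*Proof.* a) If $p\in F_0$, then $M=\{p\}$ in every test program. By Lemma 2, $g$ and all its derivatives vanish at $p$.

Suppose instead that $M\subset U_J$. For $x\in U_J$, inequality (5) shows that no cut of level $J$ or higher, in any test program, contributes to $S(x,N(x))$. The two programs therefore have the same $N$ on $U_J$. Their subproblems are convex and agree on a neighborhood of the compact set $M$. So they have the same minimizers, and the same derivatives of $g$ there.

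b) We may assume $p\notin F$. Suppose $x\in M\cap F$. The function $\theta$ is Lipschitz near zero and $\nabla v(x)=0$, so $\theta\circ v$ has derivative zero at $x$. Then $x$ minimizes the convex function $q$, which contradicts $p\notin F$. Thus the compact set $M$ misses $F$ and lies in some $U_J$.

c) Call a finite list of answers *settled* if it occurs, for some digit sequence, in response to queries each settled at some level. The empty list is included. By a), each such list is determined by finitely many digits. There are therefore only countably many settled lists.

Each list determines the current iterate, if there is one, and the point $p$ of the next query. Let $W$ be the countable set of ratios $w/u$ of all these points having $u>0$.

Every point of $F\setminus F_0$ has $u>0$ and $w/u=a$. If $a\notin W$, then b) and induction show that every query is settled and that no iterate lies in $F\setminus F_0$. Finally, each $a$ arises from at most two digit sequences. Q.E.D.

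### Proof of Theorem 4

Let the digits be independent fair bits, independent of the seed. Until the last step, probabilities refer to both.

Consider a schedule stopped at stage $r$, with $s_r=s$. By Lemma 3 its programs obey $\psi_0$, so the algorithm approaches their solutions. Let $A_J$ be the event that, for some $k\ge s$,

- the first $k$ queries are settled at level $J$, and
- $x^k$ is within $1/r$ of the optimal set of this stopped program.

These events increase with $J$. By Lemma 4c their union has probability one.

Only finitely many stopped schedules end with a given $s$. We can therefore choose a strictly increasing integer function $L(s)>s$ such that

$$\Pr(A_{L(s)})\ge1-2^{-s} \tag{11}$$

for all of them. The function $L$ depends only on the algorithm.

The numbers $\delta_s=\chi(4^{-L(s)})$ decrease strictly to zero. Choose a modulus $\psi$ with

$$\psi(\delta_{s+1})=12\cdot2^{-s}\qquad\text{for all } s\ge1.$$

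Let $\psi_0\preceq\varphi$ and $\varphi\not\preceq\psi$. We claim that

$$\varphi(\delta_s)\ge12\cdot2^{-s}\qquad\text{for infinitely many } s. \tag{12}$$

Otherwise, for all large $s$ and all $t\in[\delta_{s+1},\delta_s]$, we would have $\varphi(t)\le12\cdot2^{-s}\le\psi(t)$.

Build an infinite schedule by choosing each $s_r>t_{r-1}$ to satisfy the inequality in (12), and setting $t_r=L(s_r)$. Then (8) holds. So the resulting program obeys $\varphi$ for every choice of digits.

Compare this program with the one having the same digits and the same schedule stopped at stage $r$. Their cuts agree at all levels below $t_r$. On the event $A_{t_r}$ for the stopped program, Lemma 4a shows, one query at a time, that the two runs coincide through the step $k$ named in that event.

By (11), these events fail with summable probabilities. The Borel–Cantelli lemma now gives the following for the program with the infinite schedule. With probability one, for every large $r$ there is a $k\ge s_r$ such that

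$$\operatorname{dist}\big(x^k,\ \{(c_{r-1},y,ac_{r-1}):y\in Y_r\}\big)<1/r. \tag{13}$$

In part a), $c_{r-1}\to c_\infty$ and every tail of $\{y^r\}$ is dense in $Y$. By (6) and (13), every optimal point is a limit point.

In part b), (13) gives $|x^k|\ge r-1/r$, so the iterates are unbounded. By Lemma 4c, with probability one none of them is optimal.

By Fubini's theorem, for almost every fixed digit sequence these conclusions hold for almost every seed. Fix one such sequence. Q.E.D.

### The Necessary and Sufficient Condition

**Theorem 5.** Let $n\ge3$. Let $\Phi$ be a nonempty family of moduli, each satisfying $\psi_0\preceq\varphi$. Let $\mathcal P$ be the class of concave programs in $E^n$ that obey some member of $\Phi$. The following are equivalent.

1. Condition E holds.
2. For some $\psi$, method (4) is pointwise convergent on all of $\mathcal P$.
3. Some algorithm is pointwise convergent on all of $\mathcal P\cap\mathcal T_c$.
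4. Some algorithm is subsequentially convergent on all of $\mathcal P\cap\mathcal T$.

*Proof.* Theorem 1 shows that 1 implies 2. Clearly 2 implies 3 and 4.

Every program obeying $\psi_0$ belongs to $\mathcal P$. So an algorithm as in 3 satisfies the hypothesis of Theorem 4a, and an algorithm as in 4 satisfies that of Theorem 4b. In either case the modulus $\psi$ from that theorem must satisfy $\varphi\preceq\psi$ for all $\varphi\in\Phi$, since otherwise the algorithm would fail on a program of its class. Q.E.D.

**Corollary 5-1.** An algorithm that is pointwise convergent on all concave programs in $E^n$ exists if and only if $n\le2$. The same is true of subsequential convergence. For $n\ge3$, pointwise convergence is already impossible on $\mathcal T_c$. On $\mathcal T$, no algorithm is subsequentially convergent, and none satisfies the definition of convergence in [16].

*Proof.* Use Theorem 2 for $n\le2$. For $n\ge3$, apply Theorem 4 with $\varphi=\psi_0+\sqrt\psi$.

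It remains to treat the definition in [16]. On a solvable program, a run conforming to that definition does one of three things. It stops at a solution, or it reaches a solution and stays among solutions, or it is bounded with optimal limit points. In each case it approaches the solution, so Theorem 4b applies. That theorem yields a solvable program with an unbounded run containing no solution, which the definition forbids. Q.E.D.

The dimension $n-2$ in Theorem 4a cannot be raised, by Theorem 2. Unboundedness in Theorem 4b cannot be strengthened to $|x^k|\to\infty$, by Theorem 3.

## Application of the Convergence Condition

### Penalty, Multiplier and Cutting Plane Methods

Proximal penalty methods, the proximal method of multipliers, cutting plane methods and the Arrow–Hurwicz–Uzawa iteration are algorithms in our sense. This remains so under any rule that chooses their steps, weights, averages or restarts from the answers received. For $n\ge3$, no such rule makes any of them pointwise convergent on $\mathcal T_c$.

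A random choice among countably many algorithms is again an algorithm. Hence, given countably many methods that satisfy the hypothesis of Theorem 4a, a single program makes all of them oscillate.

### Bilevel Programs

In a test program, $G=-g$ is a $C^\infty$ convex function with minimum zero, and $F=\arg\min G$. The program thus optimizes a linear function over the minimizers of $G$.

It follows that, for $n\ge3$, no method using derivatives and proximal maps of $G$ has iterates converging to a solution on all such problems. This holds even when the set of minimizers is compact and both the minimum of $G$ and one minimizer are given. The extra hypotheses used to prove convergence of iterates in hierarchical optimization therefore cannot all be removed by designing a better method of this type.

### Splitting Methods

In $E^{n+1}$ let $C=\{(x,t):t\ge G(x)\}$ and $D=\{(x,t):t\le0\}$. Then $C\cap D=F\times\{0\}$. The projection of $(z,t)$ on $C$ is obtained from the single query

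$$q(x)=|x-z|^2,\qquad \theta(\rho)=\max\{\rho-t,0\}^2.$$

Consider the problem of maximizing a linear function over the nonempty compact intersection of a closed convex set and a half-space, in four or more variables. By Corollary 5-1, no method that accesses the two sets through their exact projections has iterates converging to a solution on all such problems. This includes projection-based forms of Douglas–Rachford splitting and the alternating direction method of multipliers.

## Conclusion

For concave programs with a compact solution set, Zangwill's subsequential conclusion can always be attained. In three or more variables, no black-box algorithm can always improve it to a limit. Without compactness even his conclusion cannot be guaranteed, although the weaker one in Theorem 3 can. For the classes of Theorem 5, both obstacles disappear exactly when a common error bound is available, and then the fixed schedule (4) converges on the whole class.

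The counterexamples have neither multipliers nor analytic constraints, and Theorem 1 shows that they could not have either. The results concern the information described above and do not cover methods that are given an exact projection on the feasible set.
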